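# Group-free fairness can need quadratically many seeds: tight worst-case bounds for information access

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Do, Usunier and Nickel replace demographic groups with a similarity kernel computed from a $d$-dimensional Laplacian eigenmap. They then choose $k$ seeds of a cascade to maximize the smallest kernel-smoothed exposure. We determine, up to a constant factor, how many seeds this objective needs in the worst case. Our benchmark is a lottery over seed sets that is *balanced*, meaning that its average exposure is close to its smallest exposure. Let $m$ be the trace of the kernel divided by its smallest row sum; for a partition, this is the number of groups. With $m$ discrete groups, $O(m)$ seeds secure a constant fraction of the lottery's value. We construct very large directed networks whose eigenmap kernel needs $(1-o(1))m^2$ seeds: with fewer, every seed set leaves someone with almost no exposure. Two greedy rules show that the critical budget is $\Theta(\min\{d,m^2\})$. When $k$, $d$ and $m^2$ grow in proportion, the best guaranteed fraction is $1-1/e-\Theta(\min\{1,\,d/k,\,(m^2/k)^{1/3}\})$.

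## 1 Introduction

Campaigns that spread information through a social network can miss entire communities. A common remedy is to choose seeds that maximize the exposure of the worst-off group [17], which requires group labels. Liu et al. [13] remove this requirement. They infer similarities from the network and give each individual a soft group, namely the population weighted by similarity to that individual.

Their seeding algorithm performs well in experiments but has no guarantee. They also observe that maximin objectives over discrete communities can become all-or-nothing, because a limited budget may miss some community. They argue that continuous similarities avoid this problem. Existing theory does not settle the matter, since its guarantees depend on the number of objectives [8, 16, 18] and a kernel has one objective per individual.

In this paper, we show that the all-or-nothing failure survives smoothing and can persist to quadratically larger budgets. We compare a single set of $k$ seeds with a lottery over such sets, which measures what the budget could achieve if seeds were divisible. Our contributions are the following.

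**Quadratic Lower Bound.** On some networks, the kernel of [13] has $m$ effective groups, yet no set of $(1-o(1))m^2$ seeds obtains a noticeable fraction of the value of a balanced lottery. This holds for every algorithm, whatever its running time.

**Dimension-Free Guarantee.** A greedy rule obtains a constant fraction of the value of any balanced lottery once $k\ge(1+\delta)m^2$. The guarantee is independent of the network size and the embedding dimension, and its threshold matches the leading constant of the lower bound.

**Guarantee from the Dimension.** A second rule obtains a constant fraction of the value of any lottery, balanced or not, once $k\ge(1+\delta)d$.

**Cube-Root Rate.** For larger budgets, the two guarantees approach $1-1/e$ at rates $(m^2/k)^{1/3}$ and $d/k$. The smaller of these is optimal up to a constant factor when $k$, $d$ and $m^2$ grow in proportion.

These are worst-case results, and the examples are directed networks of size at least exponential in $k$. Section 4 discusses these restrictions.

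## 2 Method

We first recall the objective of [13]. We then define the benchmark and describe two seeding rules.

### 2.1 Group-free information access

Let $G$ be a directed network with node set $V$, where $|V|=n$, and let $k<n$ be the seed budget. Information spreads by an independent cascade with transmission probability $\beta\in(0,1]$. For a seed set $T$, the vector $p(T)\in[0,1]^n$ lists the probability that each node is informed. Each coordinate of $p$ is monotone and submodular [11], and $p(\emptyset)=0$.

As in [13], the kernel is computed from the underlying undirected graph. Take orthonormal eigenvectors for the $d$ smallest non-zero eigenvalues of the normalized Laplacian. Let $z_i\in\mathbb R^d$ be the resulting embedding of node $i$, assumed non-zero, and let $C_{ij}$ be the cosine between $z_i$ and $z_j$. Rescaling to $[0,1]$ and normalizing columns gives
$$
\gamma=-\min_{i,j}C_{ij},\qquad S_{ij}=\frac{\gamma+C_{ij}}{1+\gamma},\qquad K_{ij}=\frac{S_{ij}}{\sum_l S_{lj}} .
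$$
We call $K$ the *eigenmap kernel*. An overall factor $n$ in [13] plays no role here. With element-wise division, the smoothed exposures and the objective are
$$
A(K,y)=\frac{Ky}{K\mathbf 1},\qquad f(T)=A(K,p(T)),\qquad \Phi(T)=\min_i f_i(T).
$$

Since $\sum_i\sqrt{\deg(i)}\,z_i=0$, we have $\gamma>0$. Hence $S_{ij}=\langle\phi_i,\phi_j\rangle$ for the unit vectors
$$
\phi_i=\frac{(\sqrt\gamma,\ z_i/\|z_i\|)}{\sqrt{1+\gamma}}\in\mathbb R^{d+1}.
$$
In particular, $K$ has rank at most $d+1$.

### 2.2 Lotteries and the effective number of groups

Define the *effective number of groups* and the *node weights* by
$$
m=\frac{\operatorname{tr}K}{\min_i(K\mathbf 1)_i},\qquad \pi_j=\frac{K_{jj}}{\operatorname{tr}K}.
$$
The ground-truth kernel of a partition has entries $1/|g|$ inside each group $g$ and zeros elsewhere. For this kernel, both $m$ and the rank equal the number of groups, whatever their sizes, and $\pi$ gives every group the same total weight.

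A *lottery* is a distribution over seed sets of size at most $k$ [5]. Writing $\bar p=\mathbb E\,p(T)$, its *value*, *reach* and *load* are
$$
\theta=\min_i A(K,\bar p)_i,\qquad R=\pi^\top\bar p,\qquad M=m\max\{1,R/\theta\}.
$$
We consider lotteries with $\theta>0$. A lottery that informs everyone with the same probability has $R=\theta$. We use *balanced* as shorthand for $R/\theta$ close to one, in which case $M$ is close to $m$. The formal statements keep track of this ratio.

If the lottery seeds node $v$ with probability $x_v$, then $\sum_v x_v\le k$. Monotonicity and submodularity give, for every set $T$ and in every coordinate,
$$
\sum_v x_v\,\big(p(T\cup\{v\})-p(T)\big)\ \ge\ \big(\bar p-p(T)\big)_+ .\tag{1}
$$

### 2.3 Two seeding rules

Both rules use evaluations of $p$. As usual, $p$ can be replaced by its average over sampled cascades, which is again monotone and submodular [11].

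**Projection greedy.** Define
$$
\Gamma(y)=\sum_j\pi_jy_j\phi_j,\qquad \psi_i=\frac{\operatorname{tr}K}{(K\mathbf 1)_i}\,\phi_i .
$$
Because $K_{ij}=S_{ij}K_{jj}$, we have
$$
A(K,y)_i=\langle\psi_i,\Gamma(y)\rangle,\qquad \|\psi_i\|\le m,\qquad \|\Gamma(y)\|\le\pi^\top y\ \text{ for }y\ge0.\tag{2}
$$
The rule takes a target $\theta$ and a rate $\tau\in(0,1)$, and sets
$$
\theta_t=\theta\big(1-(1-\tau/k)^t\big),\qquad P_t=\{z:\langle\psi_i,z\rangle\ge\theta_t\text{ for all }i\}.
$$
It starts from $T=\emptyset$. At step $t=1,\dots,k$, it adds a node $v$ that minimizes the Euclidean distance from $\Gamma(p(T\cup\{v\}))$ to $P_t$. In total it solves at most $nk$ convex quadratic programs.

**Pruned greedy.** Suppose that $K$ has rank at most $r\le k$. The rule keeps an ordered list $T$, initially empty, with weights $y_v\in(0,1]$. Nodes outside the list have weight zero.

For $v\in T$, let $g_v$ be the increase in the vector $f$ when $v$ is added to its predecessors in the list. For $v\notin T$, let $g_v=f(T\cup\{v\})-f(T)$. The *credit* is the vector $c=\sum_{v\in T}y_vg_v$.

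Given $\Lambda>0$ and a step size $h$ with $1/h$ an integer, the rule runs $(k-r+1)/h$ rounds of the following steps and returns $T$.

1. Form the probability vector $\lambda_i\propto e^{-\Lambda c_i}$.
2. Among nodes with $y_v\le1-h$, choose one that maximizes $\langle\lambda,g_v\rangle$. Append it to the list if it is new, and increase its weight by $h$.
3. If $r+1$ weights now lie strictly between 0 and 1, their vectors $g_v$ are linearly dependent. Move these weights along a dependence, in a direction that does not increase their sum, until one reaches 0 or 1.
4. Delete nodes of weight zero and recompute the vectors $g_v$.

## 3 Analysis of the seed budget

All proofs are in Appendix A.

### 3.1 Budgets at which every seed set fails

**Proposition 1 (Quadratic lower bound).** *Let $k\ge1$ and $d>k+\sqrt k$ be integers, and let $\beta\in(0,1]$ and $\epsilon>0$. There are a directed network, with its $d$-dimensional eigenmap kernel, and a lottery such that $\theta$ and $R$ both lie within a factor $1\pm\epsilon$ of $\beta k/d$,*
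$$
m\le M\le 1+\frac{(d+1)\sqrt k}{d-k-\sqrt k},\tag{3}
$$
*and every set $T$ of at most $k$ seeds has $\Phi(T)\le\epsilon\theta$.*

For example, take $d=3k$ and $\beta=1$. Then $m\le5\sqrt k$, and the lottery gives every node a smoothed exposure close to $1/3$. Yet every seed set leaves some node with an exposure close to zero. As $d\to\infty$, the right side of (3) tends to $1+\sqrt k$, so the failure persists up to $k\approx(m-1)^2$.

The construction has $d$ communities in nearly orthogonal directions. Any $k$ of them admit a common opposite direction, at cosine of order $-1/\sqrt k$ from each, and we place a node in every such direction. Rescaling turns these small negative cosines into zero similarities. It also leaves every node with average similarity of order $1/\sqrt k$, which keeps $m$ small.

### 3.2 Budgets that suffice

**Proposition 2 (Dimension-free guarantee).** *Let $K$ be an eigenmap kernel, and suppose that some lottery has value at least $\theta>0$ and reach at most $R$. Projection greedy with parameters $\theta$ and $\tau$ returns a set $T$ with $|T|\le k$ and*
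$$
\Phi(T)\ \ge\ (1-e^{-\tau})\,\theta-\frac{\tau}{\sqrt{1-\tau}}\cdot\frac{mR}{\sqrt k}.
$$
*In particular, if $\eta=(mR/\theta)^{2/3}k^{-1/3}<1$, then the choice $\tau=1-\eta$ gives*
$$
\Phi(T)\ \ge\ \max\Big\{\tfrac12(1-\eta)^2,\ 1-\tfrac1e-2\eta\Big\}\,\theta .
$$

The proof uses only that $S$ is non-negative and positive semidefinite with unit diagonal. It therefore also covers other similarities, such as Gaussian ones.

**Proposition 3 (Guarantee from the rank).** *Let $K$ be any non-negative kernel with positive row sums and rank at most $r\le k$, and let $\epsilon>0$. For suitable $\Lambda$ and $h$, pruned greedy runs for $\operatorname{poly}(n,1/\epsilon)$ rounds and returns a set $T$ with $|T|\le k$ and*
$$
\Phi(T)\ \ge\ \Big(1-\exp\Big(-\frac{k-r+1}{k+r}\Big)\Big)\theta-\epsilon,
$$
*where $\theta$ is the value of any lottery.*

For the eigenmap kernel we take $r=d+1$. For a partition we take $r=m$, so $(1+\delta)m$ seeds give a constant fraction. Compared with Proposition 1, this establishes the quadratic gap between discrete and soft groups.

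A fixed seed set is a special lottery. Both propositions are therefore also approximation guarantees against the best seed set, with Proposition 2 depending on that set's reach.

### 3.3 The rate for large budgets

The cube root in Proposition 2 comes from seeds of unequal size. Rarely used large seeds may supply a fraction $\eta$ of someone's exposure. Securing that fraction can take on the order of $m^2/\eta^2$ seeds, and the two losses $\eta$ and $m^2/(\eta^2k)$ meet at $\eta=(m^2/k)^{1/3}$. The next result makes this precise.

**Proposition 4 (Cube-root lower bound).** *Let $B\ge2$, $L$ and $k$ be integers with $5000B^2\le L\le k$. There are a directed network with $\beta=1$, an embedding dimension $d\le3L$, and a lottery with $M\le12B$ and $R/\theta$ arbitrarily close to one, such that every set $T$ of at most $k$ seeds satisfies*
$$
\Phi(T)\ \le\ \Big(1-\frac1e-\frac1{11}\min\Big\{\frac Lk,\frac B{\sqrt L}\Big\}+\frac2B\Big)\theta .
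$$

### 3.4 The critical budget

Let $\rho(k,d,M)$ be the infimum of $\max_{|T|\le k}\Phi(T)/\theta$. The infimum ranges over all networks and transmission probabilities, eigenmap kernels of dimension at most $d$, and lotteries of load at most $M$.

**Corollary 5 (Tight bounds).** *Fix $\delta\in(0,1)$.*

1. *If $k\le\min\{d/3,M^2/25\}$, then $\rho=0$. If $k\ge(1+\delta)\min\{d,M^2\}$, then $\rho$ is at least a positive constant depending only on $\delta$.*
2. *Suppose that $d,M\to\infty$ and that $d/M^2$ tends to $0$ or to $\infty$. Then eventually $\rho=0$ for all $k\le(1-\delta)\min\{d,M^2\}$.*
3. *Suppose that $M\to\infty$ and that $k/M^2$ and $d/M^2$ tend to positive constants. Then eventually, with absolute implied constants,*
$$
\rho=1-\frac1e-\Theta\Big(\min\Big\{1,\ \frac dk,\ \Big(\frac{M^2}k\Big)^{1/3}\Big\}\Big).
$$

## 4 Related work and Discussion

*Fair seeding.* Fish et al. [10] study maximin access for individuals, and Tsang et al. [17] study it for groups. Becker et al. [5] introduce lotteries for this problem. The kernel objective is due to Liu et al. [13], and we know of no earlier analysis of the budget it needs.

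*Several submodular objectives.* Maximizing the minimum of many submodular functions is inapproximable in general unless P = NP [12]. A ratio near $1-1/e$ is known for a constant number of objectives [8], and for $r=o(k/\log^3k)$ objectives [18]. The strongest published condition we know is that of Spaeh and Miyauchi [16], who obtain $1-1/e-\epsilon$ when $k\ge108\,\epsilon^{-3}r\log r$. They also treat instances whose optimum exceeds every singleton value by a factor of order $\epsilon^{-2}\log r$. Bajpai et al. [3] round fractional solutions with $O_\epsilon(r\log r)$ extra elements. In all of these results, $r$ counts objectives, so it equals $n$ for a kernel. Our guarantees do not depend on $n$.

*Sources of the techniques.* Proposition 2 combines Maurey's sampling argument [15] with Blackwell's distance potential [6], and adds a truncation for seeds of unequal size. Nearly orthogonal vectors are the standard obstruction to improving Maurey's bound; see [14] for lower bounds of this type. Our examples must also survive the rescaling step and arise from the network that carries the cascade.

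Pruned greedy uses exponential weights [1], the elimination step of Beck and Fiala [4], and ordered marginal values as in streaming algorithms [7]. The coverage gadget in Proposition 4 adapts Feige's partition systems [9]. Lemma 6 is related in spirit to the universality of eigenpolytopes for weighted graphs [2].

*Limitations.* The lower bounds compare seed sets with lotteries. They do not assert that the best seed set is hard to compute. Their networks are directed and at least exponentially large in $k$, and we make no claim of a quadratic gap at polynomial size. Only a few nodes are badly served in these examples, so the bounds concern the maximin objective and not the averaged inequality index of [13]. The leading constant of the critical budget remains open when $d$ and $m^2$ are comparable. Finally, a guarantee for $\Phi$ protects a demographic group only insofar as the kernel reflects that group.

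## 5 Conclusion

Continuous similarities do not remove the all-or-nothing behavior of maximin seeding. Against balanced lotteries, the worst-case budget for the eigenmap kernel is $\Theta(\min\{d,m^2\})$, while $O(m)$ seeds suffice for $m$ discrete groups. Both $d$ and $m$ are available without demographic data, and above the critical budget one of two greedy rules secures a constant fraction of the lottery's value.

## References

[1] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.

[2] C. Babecki, D. Shiroma. Eigenpolytope universality and graphical designs. *SIAM J. Discrete Math.*, 2024.

[3] T. Bajpai, C. Chekuri, P. Kulkarni. Covering a few submodular constraints and applications. arXiv:2507.09879, 2025.

[4] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.

[5] R. Becker, G. D'Angelo, S. Ghobadi, H. Gilbert. Fairness in influence maximization through randomization. *JAIR*, 2022.

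[6] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[7] C. Chekuri, S. Gupta, K. Quanrud. Streaming algorithms for submodular function maximization. *ICALP*, 2015.

[8] C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348, 2009.

[9] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[10] B. Fish, A. Bashardoust, d. boyd, S. Friedler, C. Scheidegger, S. Venkatasubramanian. Gaps in information access in social networks. *WWW*, 2019.

[11] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[12] A. Krause, H. B. McMahan, C. Guestrin, A. Gupta. Robust submodular observation selection. *JMLR*, 2008.

[13] D. Liu, V. Do, N. Usunier, M. Nickel. Group fairness without demographics using social networks. *FAccT*, 2023. arXiv:2305.11361.

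[14] V. Mirrokni, R. Paes Leme, A. Vladu, S. C. Wong. Tight bounds for approximate Carathéodory and beyond. *ICML*, 2017.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[16] F. Spaeh, A. Miyauchi. An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525, 2025.

[17] A. Tsang, B. Wilder, E. Rice, M. Tambe, Y. Zick. Group-fairness in influence maximization. *IJCAI*, 2019.

[18] R. Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. *NeurIPS*, 2018. arXiv:1711.06428.

## A Proofs

### A.1 Lemmas for Propositions 1 and 4

A *template* consists of the following data:

- unit vectors $s_0,\dots,s_d\in\mathbb R^d$ forming a regular simplex, so that $\langle s_a,s_b\rangle=-1/d$ for $a\ne b$;
- a finite directed graph $H$;
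- for each node $v$ of $H$, a unit vector $u_v\in\mathbb R^d$ and a mass $\nu_v\ge0$, with $\sum_v\nu_v=1$.

The origin is interior to the simplex. We can therefore choose $\alpha_{va}>0$ with $\sum_a\alpha_{va}=1$ such that $\sum_a\alpha_{va}s_a$ is a positive multiple of $u_v$.

For a large integer $q$, build a network $G_q$ from $H$ in three steps.

1. Give each node $v$ exactly $\lfloor\nu_vq^{3/2}\rfloor$ new *followers*. The only arc at a follower comes from $v$.
2. Add disjoint cliques $Q_0,\dots,Q_d$, each of size $q$.
3. For every $v$ and $a$, add arcs from $v$ to $\lceil\alpha_{va}\sqrt q\rceil$ nodes of $Q_a$.

No arc enters $H$ from outside. The *label* of $v$ and of its followers is $u_v$, and the label of a node of $Q_a$ is $s_a$. All limits below are for $q\to\infty$, with the template and $k$ fixed.

**Lemma 6 (Realization).** *In the $d$-dimensional eigenmap of $G_q$, the cosine between two nodes converges to the inner product of their labels, uniformly over pairs of nodes.*

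*Proof.* Eigenvectors of the normalized Laplacian have the form $(\sqrt{\deg(i)}\,x_i)_i$, where
$$
\sum_{j\sim i}(x_i-x_j)=\lambda\deg(i)\,x_i\quad\text{for all }i.\tag{4}
$$
Positive scalings of the rows of the embedding preserve cosines, so we work with $x$.

The undirected graph is connected. Each clique has volume $(1+o(1))q^2$ and $O(\sqrt q)$ boundary edges. Applying the Courant–Fischer theorem to the span of the clique indicators shows that the smallest $d+1$ eigenvalues, including zero, are $O(q^{-3/2})$.

Let $x$ solve (4) for one of these eigenvalues, and let $\bar x_a$ be its mean on $Q_a$. We read (4) at each kind of node.

- At $i\in Q_a$, it gives $q(x_i-\bar x_a)=O(\|x\|_\infty)$.
- At a follower $i$ of $v$, it gives $x_i-x_v=O(q^{-3/2}\|x\|_\infty)$.
- At $v\in H$, the followers contribute $O(\|x\|_\infty)$ in total, and so do the neighbors in $H$ and the right side. Dividing by $\sqrt q$ gives $x_v=\sum_a\alpha_{va}\bar x_a+o(\|x\|_\infty)$.

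In particular, $\|x\|_\infty\le(1+o(1))\max_a|\bar x_a|$.

Let $x^0$ be constant and let $x^1,\dots,x^d$ define the embedding, scaled so that $\sum_i\deg(i)x^l_ix^{l'}_i=q^2\delta_{ll'}$. By Jensen's inequality the clique means are bounded, and hence so is each $\|x^l\|_\infty$. The volume outside the cliques is $O(q^{3/2})$. The square matrix $X=(\bar x^l_a)_{a,l}$ therefore satisfies $X^\top X\to I$, and so $XX^\top\to I$.

Removing the constant column, the vectors $\bar z_a=(\bar x_a^1,\dots,\bar x_a^d)$ satisfy
$$
\langle\bar z_a,\bar z_b\rangle\to\delta_{ab}-\frac1{d+1}=\frac d{d+1}\langle s_a,s_b\rangle .
$$
Nodes of $Q_a$ are embedded at $\bar z_a+o(1)$. Node $v$ and its followers are embedded at $\sum_a\alpha_{va}\bar z_a+o(1)$. These vectors have positive limiting norms, and the claim follows. ∎

Let $-\gamma$ now denote the smallest inner product between labels, including the simplex vertices. Define
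$$
\kappa(u,u')=\frac{\gamma+\langle u,u'\rangle}{1+\gamma},\qquad \sigma(u)=\sum_v\nu_v\kappa(u,u_v),\qquad \hat\pi_v\propto\frac{\nu_v}{\sigma(u_v)},
$$
with $\sum_v\hat\pi_v=1$. For a seed set or a lottery, let $Y_v$ be $\beta$ times the probability that $v\in H$ is informed. This depends only on the seeds in $H$.

**Lemma 7 (Limiting exposures).** *Suppose that $\sigma(u)>0$ for every label $u$. Then*
$$
m\to\Big(\min_u\sum_v\hat\pi_v\kappa(u,u_v)\Big)^{-1}.
$$
*Uniformly over seed sets of size at most $k$ and over lotteries, the reach is $\sum_v\hat\pi_vY_v+o(1)$, and a node with label $u$ has smoothed exposure*
$$
\frac{\sum_v\hat\pi_v\kappa(u,u_v)Y_v}{\sum_v\hat\pi_v\kappa(u,u_v)}+o(1).\tag{5}
$$

*Proof.* The followers of $v$ make up a fraction $\nu_v+o(1)$ of the nodes. By Lemma 6, a column of $S$ with label $u$ sums to $n(\sigma(u)+o(1))$. Every entry of $K$ is thus $O(1/n)$, so seeds and non-followers contribute $o(1)$ to the trace and to each row sum.

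The followers of $v$ contribute $\nu_v/\sigma(u_v)+o(1)$ to the trace. They contribute $\kappa(u,u_v)\nu_v/\sigma(u_v)+o(1)$ to a row with label $u$. Each follower of $v$ that is not a seed is informed with probability $\beta$ times that of $v$. Substituting into the definitions gives the three claims. ∎

### A.2 Proposition 1

*Proof.* Put $D=d+1$ and $b=k/(1+\sqrt D)$, so that $(k-b)^2=Db^2$. For each $k$-subset $J$ of $\{1,\dots,d\}$, let
$$
w_J=b\,s_0-\sum_{j\in J}s_j .
$$
From $d\langle s_a,s_{a'}\rangle=D\delta_{aa'}-1$ we obtain
$$
d\langle w_J,w_{J'}\rangle=D\big(b^2+|J\cap J'|\big)-(k-b)^2=D\,|J\cap J'|\ \ge 0 .
$$
In particular, $\|w_J\|^2=Dk/d$. The same formula gives $d\langle w_J,s_j\rangle=-(D-k+b)$ for $j\in J$, and $\langle w_J,s_a\rangle>0$ for all other $a$.

The template has no arcs. It has $d$ *hubs*, with labels $s_1,\dots,s_d$ and mass $1/d$ each. For every $J$ it also has a *witness*, with label $w_J/\|w_J\|$ and mass zero.

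The only negative inner products between labels are $-1/d$ and $-\gamma$, where
$$
\gamma=\frac{D-k+b}{\sqrt{dDk}}>\frac{d-k}{d\sqrt k}>\frac1d .
$$
So $-\gamma$ is the minimum, and witness $J$ has $\kappa=0$ with every hub in $J$.

The mass-weighted mean of the labels is $-s_0/d$. Hence every label satisfies
$$
\sigma(u)\ge\frac{\gamma-1/d}{1+\gamma}>0 .
$$
All hubs have the same value of $\sigma$, so $\hat\pi=\nu$. Lemma 7 gives
$$
\lim m\le\frac{1+\gamma}{\gamma-1/d}=1+\frac{d+1}{d\gamma-1}<1+\frac{(d+1)\sqrt k}{d-k-\sqrt k}.
$$

Let the lottery seed a uniformly random set of $k$ hubs. Every hub then has $Y_v=\beta k/d$, so $\theta$ and $R$ both tend to $\beta k/d$. Therefore (3) holds for large $q$.

Now let $T$ be any set of at most $k$ seeds, and choose a $k$-set $J$ containing all seeded hubs. Hubs outside $J$ have $Y_v=0$, and hubs in $J$ have zero weight in (5) for witness $J$. Thus $\Phi(T)=o(1)$ uniformly in $T$. Taking $q$ large completes the proof. ∎

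### A.3 Proposition 2

*Proof.* Let $T$ be the set after $t<k$ steps. Write $z=\Gamma(p(T))$ and $\Psi_t=\operatorname{dist}(z,P_t)^2$, so that $\Psi_0=0$. We bound $\Psi_{t+1}$ by comparing the greedy step with a random step.

**The random step.** By (1), we can scale down the marginal gains coordinate by coordinate to obtain vectors $b_v$ with
$$
0\le b_v\le p(T\cup\{v\})-p(T),\qquad \sum_vx_vb_v=(\bar p-p(T))_+ .
$$
In particular, $\sum_vx_v\,\pi^\top b_v\le R$. Put
$$
\omega=\frac{\tau R}{(1-\tau)k},\qquad \ell_v=1+\frac{\pi^\top b_v}{\omega}.
$$
With probability $\tau x_v\ell_v/k$, select $v$ and set $a=b_v/\ell_v$. These probabilities sum to at most $\tau+\tau R/(k\omega)=1$. With the remaining probability, select any node and set $a=0$.

Then $\mathbb E\,a=\frac\tau k(\bar p-p(T))_+$, and $\pi^\top a\le\omega$ in every outcome. By (2),
$$
\mathbb E\|\Gamma(a)\|^2\le\omega\,\mathbb E[\pi^\top a]\le\frac{\tau^2R^2}{(1-\tau)k^2}.\tag{6}
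$$

**The change in distance.** Let $z^\circ$ be the point of $P_t$ nearest to $z$. Let $\bar z=\Gamma(\max\{\bar p,p(T)\})$, with the maximum taken coordinate-wise. Then $\mathbb E\,\Gamma(a)=\frac\tau k(\bar z-z)$. Since $K$ is non-negative, $\langle\psi_i,\bar z\rangle\ge\theta$ for all $i$. It follows that
$$
z'=(1-\tau/k)\,z^\circ+(\tau/k)\,\bar z\in P_{t+1}.
$$
Adding $\Gamma(y)$ with $y\ge0$ preserves membership in $P_{t+1}$. Taking $y=p(T\cup\{v\})-p(T)-a$ shows that, in every outcome,
$$
\operatorname{dist}\big(\Gamma(p(T\cup\{v\})),P_{t+1}\big)\le\|z+\Gamma(a)-z'\|.
$$
The vector on the right has mean $(1-\tau/k)(z-z^\circ)$, and its variance is bounded by (6). The greedy choice does at least as well as the average, so
$$
\Psi_{t+1}\le\Psi_t+\frac{\tau^2R^2}{(1-\tau)k^2}.
$$

**The final set.** Summing gives $\Psi_k\le\tau^2R^2/((1-\tau)k)$. By (2), the final set has $\Phi(T)\ge\theta_k-m\sqrt{\Psi_k}$. Since $\theta_k\ge(1-e^{-\tau})\theta$, the first claim follows.

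For $\tau=1-\eta$, the bound reads $\Phi(T)/\theta\ge1-e^{-\tau}-\tau\eta$. The inequality $1-e^{-\tau}\ge\tau-\tau^2/2$ shows that this is at least $\tau^2/2$. The inequality $e^{-\tau}\le1/e+\eta$ shows that it is at least $1-1/e-2\eta$. ∎

### A.4 Proposition 3

*Proof.* Put $\ell=k-r+1$.

**Size and credit.** The vectors $g_v$ lie in the range of $A(K,\cdot)$, which has dimension at most $r$. Step 3 is therefore possible, and after each round at most $r$ weights are fractional. The total weight never exceeds $\ell$. If some weight is fractional, at most $\ell-1$ weights equal one, so $|T|\le\ell-1+r=k$. Otherwise $|T|\le\ell\le k$. Since $k<n$, step 2 always has a candidate.

Step 2 adds $hg_v$ to the credit, and step 3 preserves the credit. Step 4 cannot decrease any coordinate, because deleting predecessors cannot decrease marginal gains. Moreover,
$$
c\le\sum_{v\in T}g_v=f(T)\le\mathbf 1 .
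$$

**Progress in one round.** Let $\mu$ be the maximum found in step 2. Applying $A(K,\cdot)$ to (1) and averaging with $\lambda$ gives $\theta\le\langle\lambda,f(T)\rangle+k\mu$.

Next consider $\langle\lambda,f(T)-c\rangle=\sum_{v\in T}(1-y_v)\langle\lambda,g_v\rangle$. At most $r$ terms have $y_v\le1-h$, and each is at most $\mu$. The other terms sum to at most $h$. Hence
$$
\mu\ge\frac{\theta-\langle\lambda,c\rangle-h}{k+r}.\tag{7}
$$

Let $F(c)=-\Lambda^{-1}\ln\sum_ie^{-\Lambda c_i}$. This function is monotone and satisfies $F(c)\le\min_ic_i$. The entropy of $\lambda$ is at most $\ln n$, which gives $\langle\lambda,c\rangle\le F(c)+(\ln n)/\Lambda$. For $g\in[0,1]^n$, the inequalities $e^{-s}\le1-s+s^2/2$ for $s\ge0$ and $\ln(1+s)\le s$ give
$$
F(c+hg)\ge F(c)+h\langle\lambda,g\rangle-\Lambda h^2/2 .
$$
Combining these facts with (7), the value $F_t$ after $t$ rounds obeys
$$
F_{t+1}\ge F_t+\frac h{k+r}(\theta-E-F_t),\qquad E=\frac{\ln n}\Lambda+h+\frac{(k+r)\Lambda h}2 .
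$$
Since $F_0\ge-E$, after $\ell/h$ rounds we have
$$
\Phi(T)\ge F(c)\ge\big(1-e^{-\ell/(k+r)}\big)\theta-E .
$$
The choices $\Lambda=2(\ln n)/\epsilon$ and $1/h=\lceil(2+(k+r)\Lambda)/\epsilon\rceil$ give $E\le\epsilon$. ∎

### A.5 Proposition 4

*Proof.* Put $N=2L$, so that $\sqrt N\ge100B$, and let $d=N+B+16\le3L$. Split the coordinates of $\mathbb R^d$ into $N$ *heavy*, $B$ *light* and 16 spare coordinates. Write $\mathbf e_a$ for the standard basis, and let $\mathbf v$ be the unit vector equal to $1/4$ on each spare coordinate. Set
$$
\zeta=\sqrt{1-B^{-2}},\qquad \gamma=\frac1{\sqrt3}\Big(\frac1B+\frac\zeta{\sqrt N}\Big).
$$
Then $\zeta\ge\sqrt3/2$ and $0.57\le B\gamma\le0.59$.

**Labels.** For a set $J$ of $L$ heavy coordinates, let $\chi_J$ equal $-1$ on $J$, $+1$ on the other heavy coordinates, and $0$ elsewhere. For heavy or light $a$, and for light $b$, define the unit vectors
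$$
u_a=\zeta\mathbf e_a-\frac{\mathbf v}B,\qquad
w_{J,b}=\frac{\mathbf v+\mathbf e_b+\chi_J/\sqrt N}{\sqrt3},\qquad
w_b=B\gamma\,\mathbf v+\sqrt{1-B^2\gamma^2}\,\mathbf e_b .
$$
Any two $u$-labels have a non-negative inner product, and so do any two $w$-labels. Direct calculation gives
$$
\gamma+\langle w_{J,b},u_a\rangle=\frac\zeta{\sqrt3}\Big(\delta_{ab}+\frac{1+\chi_J(a)}{\sqrt N}\Big),\qquad
\gamma+\langle w_b,u_a\rangle=\zeta\sqrt{1-B^2\gamma^2}\;\delta_{ab}.\tag{8}
$$

For the regular simplex, take
$$
s_0=-\frac{\mathbf 1}{\sqrt d},\qquad s_i=\sqrt{1+1/d}\;\mathbf e_i-\frac{\sqrt{d+1}-1}{d^{3/2}}\,\mathbf 1\quad(1\le i\le d).
$$
Every $u$-label and $w$-label has coordinates at least $-1/(4B)$ and coordinate sum at most 4. Its inner product with any simplex vertex is therefore at least
$$
-\frac{\sqrt{1+1/d}}{4B}-\frac4{\sqrt d}\ \ge\ -\frac{0.3}B .
$$
Also $-1/d\ge-0.3/B$. Together with (8), this shows that the smallest inner product between labels is exactly $-\gamma$.

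**The graph.** Fix a small $\varepsilon>0$. The template has the following nodes.

- Each heavy label has one isolated node, of mass $1/(2N)$.
- Each light label $u_b$ has total mass $1/(2B)$. A fraction $\varepsilon$ of it is split equally among *targets* $(b,x)$, for $x\in[k]^B$. The rest is split equally among at least $k/\varepsilon^2$ isolated nodes.
- For each light $a$ and each $i\in[k]$, there is a *source* $(a,i)$ with label $u_a$ and mass zero. It has an arc to every target $(b,x)$ with $b\ne a$ and $x_a=i$.
- Each $w$-label has one isolated node, of mass zero.

**The effective number of groups.** Write $\nu(a)$ for the total mass of label $u_a$. Then
$$
(1+\gamma)\sigma(u_a)=\gamma+B^{-2}+\zeta^2\nu(a).
$$
The value for light labels lies between one and two times the value for heavy labels. Hence the total $\hat\pi$-weight $\Pi$ of the light labels lies in $[1/3,1/2]$.

Consider $(1+\gamma)\sum_v\hat\pi_v\kappa(u,u_v)$. It is at least $\gamma$ for the $u$-labels and at least $\gamma-0.3/B$ for the simplex vertices. By (8), it is at least $\zeta\Pi/(\sqrt3B)$ for the $w$-labels. All three bounds are at least $1/(6B)$, and the same positive terms show that $\sigma>0$ for every label. Since $\gamma<1$, Lemma 7 gives $\lim m<12B$.

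**The lottery.** Let $Y(a)$ be the mass-weighted mean of $Y_v$ over nodes with label $u_a$. With probability $\omega$, seed a uniformly random set of $L$ heavy nodes. Otherwise, choose a light index $a$ uniformly and seed all $k$ sources $(a,i)$.

Heavy labels then have $Y=\omega/2$, and light labels have $Y=(1-\omega)(1-1/B)\varepsilon$. Choose $\omega$ to make these equal, which gives $\omega\le2\varepsilon$. By Lemma 7,
$$
\lim\theta=\lim R\ge(1-2\varepsilon)(1-1/B)\,\varepsilon .\tag{9}
$$

**A fixed seed set.** Let $|T|\le k$. Replacing a seeded target by a source that points to it lowers no $Y(a)$, so assume that no target is seeded. Suppose that $T$ contains $k\xi_a$ sources with first index $a$. Put $\xi=\sum_a\xi_a\le1$, and let $b$ maximize $\xi_b$. If $\xi_b<1$, then
$$
\sum_{a\ne b}\ln(1-\xi_a)\ \ge\ -\sum_{a\ne b}\frac{\xi_a}{1-\xi_a}\ \ge\ -\frac{\xi-\xi_b}{1-\xi_b}\ \ge\ -\xi .
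$$
So at most a fraction $1-e^{-\xi}$ of the targets with label $u_b$ are informed. This also holds if $\xi_b=1$, since then none of them is informed. Seeds at isolated light nodes add at most $\varepsilon^2$ to any $Y(a)$. Thus
$$
Y(b)\le\varepsilon(1-e^{-\xi})+\varepsilon^2,\qquad Y(a)\le\varepsilon+\varepsilon^2\ \text{ for every light }a .
$$

*Case 1: more than $L$ heavy nodes are seeded.* Then $\xi\le1-L/k$. By (5) and (8), the limiting exposure at $w_b$ is
$$
Y(b)\le\varepsilon\Big(1-\frac1e-\frac L{ek}\Big)+\varepsilon^2 .
$$

*Case 2: at most $L$ heavy nodes are seeded.* Choose $J$ to contain them all. By (8), the average (5) at $w_{J,b}$ has three parts, with weights proportional to:

- $\Pi/B$ on the label $u_b$;
- $\Pi/\sqrt N$ spread over all light labels;
- $(1-\Pi)/\sqrt N$ spread over heavy labels outside $J$, where $Y=0$.

The limiting exposure is therefore at most
$$
\varepsilon\,\frac{(1-1/e)\,\Pi/B+\Pi/\sqrt N}{\Pi/B+1/\sqrt N}+\varepsilon^2 .
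$$
The fraction is a weighted mean of $1-1/e$ and $\Pi\le1/2$, with weight at least $B/\sqrt N$ on the second. Since $(1/2-1/e)/\sqrt2>1/11$, it is at most $1-1/e-B/(11\sqrt L)$.

**Combining the cases.** Put $\Delta=\frac1{11}\min\{L/k,B/\sqrt L\}$. The two cases and (9) give
$$
\limsup_{q\to\infty}\ \max_{|T|\le k}\frac{\Phi(T)}\theta\ \le\ \frac{1-1/e-\Delta+\varepsilon}{(1-2\varepsilon)(1-1/B)} .
$$
At $\varepsilon=0$, the right side is strictly less than $1-1/e-\Delta+2/B$. Taking $\varepsilon$ small and then $q$ large completes the proof. ∎

### A.6 Corollary 5

*Proof.* (1) If $d\ge3k$, the right side of (3) is at most $5\sqrt k$, so Proposition 1 gives the first claim. If $k\ge(1+\delta)M^2$, apply Proposition 2, where $\eta\le(1+\delta)^{-1/3}$. If $k\ge(1+\delta)d$, apply Proposition 3 with $r=d+1$ and let $\epsilon\to0$. Its exponent $(k-d)/(k+d+1)$ is at least $\delta/(2+2\delta)$.

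(2) If $d/M^2\to\infty$ and $k\le(1-\delta)M^2$, the right side of (3) is $1+(1+o(1))\sqrt k$. If $d/M^2\to0$ and $k\le(1-\delta)d$, it is $O(\sqrt d/\delta)$. In both cases it is eventually below $M$.

(3) Propositions 2 and 3, together with $\rho\ge0$, give
$$
1-\frac1e-\rho\ \le\ \min\Big\{1,\ \frac{2d+1}k,\ 2\Big(\frac{M^2}k\Big)^{1/3}\Big\}.
$$
For the reverse inequality, apply Proposition 4 with
$$
L=\big\lfloor\min\{k,\ d/3,\ (Mk)^{2/3}\}\big\rfloor,\qquad B=\big\lfloor\min\{M/12,\ \sqrt{L/5000}\}\big\rfloor .
$$
Both $L/k$ and $B/\sqrt L$ are eventually at least an absolute constant times $\min\{1,d/k,(M^2/k)^{1/3}\}$. This minimum has a positive limit, while $2/B\to0$. ∎
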